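\documentclass[letterpaper, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\labelindent\relax
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\ic}{\mathcal{I}_C}
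\newcommand{\Span}{\operatorname{span}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sprad}{\operatorname{sprad}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\square$}}
\allowdisplaybreaks

\title{\Large \bf Growth-Rate Gaps Decide Whether an Aperiodic
Diffeomorphism Has Arbitrarily Consistent Koopman Dictionaries in
Sobolev Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consistency index of a dictionary is the squared worst-case
relative error of Extended Dynamic Mode Decomposition (EDMD) on its
span. We study its infimum over all finite, complex-valued
dictionaries that contain prescribed observables, such as the state.
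For a bounded Koopman operator on a Hilbert space that is bounded
below or onto, we give a rank test that decides whether this infimum
is zero, and a formula for its largest value over the prescribed
observables. We then consider the Sobolev spaces $H^s$ and smooth
diffeomorphisms of a closed $d$-dimensional manifold, or of a compact
trapping region onto its image, whose nonperiodic points are dense.
The infimum vanishes for all prescribed observables if and only if a
set of growth rates of the linearized dynamics has no gap. For
$d\ge2$ and $s>d/2$, the range of Mat\'ern and Wendland kernels, a
gap keeps the index of every dictionary containing the state above a
positive constant, whatever its size. In this range, an
area-preserving diffeomorphism of a closed surface is obstructed
exactly when it is Anosov, the damped Duffing oscillator is never
obstructed, and the Hopf normal form is obstructed exactly when
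$s>2$. For Arnold's cat map in $H^1$, the infimum is $5/9$.
\end{abstract}

\section{Introduction}
A Koopman model replaces a nonlinear system by a linear recursion for
a finite dictionary of observables. To read off the state, one puts
its coordinates in the dictionary. To trust the recursion, one needs
the span to be nearly invariant. Haseli and Cort\'es~\cite{HC23}
showed that the disagreement between the forward and backward EDMD
models, called the consistency index, determines the worst relative
prediction error on the span. They proposed to minimize it over
dictionaries that contain the state. If such a minimization stalls at
a large value, the cause may be the optimizer, the size of the
dictionary, or the system itself. This paper characterizes when the
cause is the system.

\textit{Literature Review:} EDMD~\cite{WKR15} converges on each fixed
observable as the dictionary grows~\cite{KM18}, which gives no
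control of the worst case over the growing span. The worst-case error
formula of~\cite{HC23} was extended to general inner products
in~\cite{HC-prox}. Related principal-angle criteria drive algorithms
that prune a given dictionary~\cite{HC-tssd,SC26a}. Recent work
carries them to reproducing kernel Hilbert spaces, where they yield
pointwise error certificates~\cite{SC26b,CBLBC26}. Sobolev spaces
have a special role here. They are the native spaces of Mat\'ern and
Wendland kernels and, unlike Gaussian ones, are invariant under
smooth nonlinear diffeomorphisms~\cite{KPSSW25,CMPSW26}. These works
do not determine the optimum over all dictionaries. The known
impossibility results concern exact linear
embeddings~\cite{BBPK16,LOS25} or the computation of spectra from
data~\cite{CMS24}.

We draw on two classical theories. The first concerns the
quasitriangular operators of Halmos~\cite{Hal68}. Douglas and
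Pearcy~\cite{DP70} found that a negative Fredholm index prevents
quasitriangularity. Apostol, Foia\c{s}, and Voiculescu~\cite{AFV73}
proved the converse, on which our existence results rest. The
distance to the quasitriangular operators is also
known~\cite{AFHV84}, and Theorem~\ref{t:formula} is a relative-error
analogue of that formula. The second theory relates approximate
eigenvalues of weighted composition operators to bounded orbits. It
goes back to Mather~\cite{Mat68} and Ma\~n\'e~\cite{Man77};
see~\cite{AL94,CL99} and, for spaces of smooth
functions,~\cite{Kit16,WC26}. Lemma~\ref{l:orbits} and
Proposition~\ref{p:fredholm} adapt its methods. We prove them because
we need the Fredholm index, exact constants, and manifolds with
boundary.

\textit{Statement of Contributions:} We define\footnote{We write
$P_\Sc$ for the orthogonal projection onto $\Sc$, and $\ran A$,
$\sprad(A)$, $A^\dagger$, $A^t$ for the range, spectral radius,
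pseudo-inverse, and Banach-space transpose of $A$. We abbreviate
$A-\lambda I$ to $A-\lambda$. A subspace is \emph{cofinite} if it is
closed and has finite codimension. A manifold is \emph{closed} if it
is compact without boundary. Smooth means $C^\infty$.} the
\emph{consistency floor} of prescribed observables as the infimum of
the worst-case error over all finite dictionaries containing them.
For Koopman operators that are bounded below or onto, we prove that
the floor vanishes exactly when a Hautus-type rank test holds, and we
compute the largest floor. Our main result,
Theorem~\ref{t:main}, treats aperiodic smooth diffeomorphisms on
closed manifolds and trapping regions. All floors in $H^s$ vanish if
and only if a set of growth rates is an interval. In dimension
$d\ge2$ and for $s>d/2$, this is also equivalent to the vanishing of
the floor of the state alone. On closed manifolds, the largest floor
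is given by a scalar inequality along orbits. As applications, we
classify the volume-preserving systems in this class, show that
structurally stable diffeomorphisms of closed manifolds are
obstructed for all large $s$, and settle several benchmarks. All
results concern exact inner products. The existence results allow
complex-valued dictionaries and do not bound their size. The lower
bounds apply equally to real dictionaries.

\section{Preliminaries}

\subsubsection*{Koopman Operator}
Consider the system $x^+=T(x)$ on a set $\Mc$, and a separable,
infinite-dimensional, complex Hilbert space $\Hc$ of functions on
$\Mc$. The Koopman operator is $\Kc f=f\circ T$.

\begin{assumption}\longthmtitle{One-Sided Invertibility}\label{a:K}
The operator $\Kc$ is bounded on $\Hc$, and it is bounded below or
onto. \oprocend
\end{assumption}

\subsubsection*{EDMD and the Consistency Index}
A nonzero finite-dimensional subspace $\Sc\subset\Hc$ is
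\emph{admissible} if $\Kc$ is injective on it. This is the full-rank
assumption of~\cite{HC23}. View a basis $D$ of $\Sc$, the dictionary,
as a map $\C^{N_d}\to\Hc$. The forward and backward EDMD matrices are
$K_F=D^\dagger(\Kc D)$ and $K_B=(\Kc D)^\dagger D$, and EDMD predicts
$\Kc f$ by $P_\Sc\Kc f$. The consistency index
$\ic(\Sc)=\sprad(I-K_FK_B)$ satisfies~\cite{HC23,HC-prox}
\begin{align}\label{eq:ic}
\sqrt{\ic(\Sc)}=\max_{0\ne f\in\Sc}\frac{\dist(\Kc f,\Sc)}{\|\Kc f\|}.
\end{align}
Both sides equal the sine of the largest principal angle between
$\Sc$ and $\Kc\Sc$. Our proofs use only the right-hand side.

\subsubsection*{Fredholm Index and Quasitriangularity}
A bounded operator $A$ is \emph{left Fredholm} if it has closed range
and finite-dimensional kernel. This holds if and only if $A$ is
bounded below on a cofinite subspace, and if and only if no weakly
null sequence of unit vectors has $Af_j\to0$. The Fredholm index is
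$\ind A=\dim\ker A-\operatorname{codim}\ran A\in\Z\cup\{-\infty\}$.
Small perturbations and finite-rank perturbations preserve both the
property and the index~\cite[Ch.~IV]{Kato}. Define
\begin{align*}
\Omega&=\{\lambda\in\C:\Kc-\lambda\text{ is left Fredholm}\},\\
\Omega_-&=\{\lambda\in\Omega:\ind(\Kc-\lambda)<0\}.
\end{align*}
Both sets are open, $\Omega_-$ is bounded, and $\C\setminus\Omega$ is
compact and nonempty.

\begin{theorem}\longthmtitle{Apostol--Foia\c{s}--Voiculescu~\cite{AFV73}}\label{t:afv}
Let $A$ be a bounded operator on a separable, infinite-dimensional,
complex Hilbert space. Suppose that $A-\lambda$ is never left
Fredholm with negative index. Then, for every $\eta>0$, each
finite-dimensional subspace lies in a finite-dimensional subspace
$\Sc$ with $\|(I-P_\Sc)AP_\Sc\|\le\eta$. \oprocend
\end{theorem}

\section{Motivation and Problem Statement}
We first name the optimal value of dictionary learning when the
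number and form of the added functions are unrestricted.

\begin{definition}\longthmtitle{Consistency Floor}
The \emph{floor} of an admissible subspace $\Fc$ is
\begin{align*}
\delta(\Fc)=\inf\big\{\sqrt{\ic(\Sc)}:\Sc\supseteq\Fc,\
\Sc\text{ admissible}\big\}.
\end{align*}
The \emph{largest floor} $\delta_*\in[0,1]$ is the supremum of
$\delta(\Fc)$ over admissible $\Fc$. \oprocend
\end{definition}

By~\eqref{eq:ic}, passing to an equivalent inner product does not
affect whether a floor vanishes. All our lower bounds come from the
following dimension count.

\begin{lemma}\longthmtitle{Consistent Dictionaries Solve Resolvent
Equations Approximately}\label{l:count}
Let $\Sc\supseteq\Fc$ be admissible and $\lambda\in\C$. There is a
subspace $\Vc\subseteq\Sc$ with $\dim\Vc\ge\dim\Fc$ such that
\begin{align*}
\dist\big((\Kc-\lambda)f,\Fc\big)\le\sqrt{\ic(\Sc)}\,\|\Kc f\|,
\quad\forall f\in\Vc.
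\end{align*}
\end{lemma}
\begin{proof}
Take $\Vc=\{f\in\Sc:(P_\Sc\Kc-\lambda)f\in\Fc\}$. This is the kernel
of a linear map $\Sc\to\Sc/\Fc$, so $\dim\Vc\ge\dim\Fc$. The
inequality follows from~\eqref{eq:ic}.
\end{proof}

\begin{example}\longthmtitle{Enlarging the Dictionary Does Not Make
the Cat Map Consistent}\label{ex:cat}
Let $T(x)=Ax$ on $\R^2/2\pi\Z^2$, where
$A=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$. Take
$\Hc=H^1$ with
$\|f\|^2=|\hat f(0)|^2+\sum_{p\in\Z^2}|p|^2|\hat f(p)|^2$. We claim
that every finite-dimensional $\Sc$ containing
$\Fc=\Span\{\cos x_2,\sin x_2\}$ has $\ic(\Sc)\ge5/9$.

Let $f$ have mean zero. Put $v_p=\hat f(p)$,
$u_p=\widehat{\Kc f}(p)=\hat f(A^{-1}p)$, and
$Q(p)=(|Ap|^2-|p|^2)/2$. Since $A+A^{-1}=3I$, the Cauchy--Schwarz
inequality gives $(|p|^2+|A^{-1}p|^2)(|Ap|^2+|p|^2)\ge9|p|^4$. Hence
\begin{align*}
&|p|^2\big(|u_p-\tfrac23v_p|^2-\tfrac59|u_p|^2\big)\\
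&\quad\ge\tfrac49|p|^2\big(|u_p|^2+|v_p|^2-3|u_p||v_p|\big)\\
&\quad\ge\tfrac49\big(Q(A^{-1}p)|u_p|^2-Q(p)|v_p|^2\big).
\end{align*}
The last expression sums to zero over $p\in\Z^2$. At $p=\pm(0,1)$ it
equals $-\frac89|u_p|^2-\frac29|v_p|^2$. Summing over all other $p$
gives
\begin{align*}
\dist\big((\Kc-\tfrac23)f,\Fc\big)^2-\tfrac59\|\Kc f\|^2
\ge\tfrac13\!\!\sum_{p=\pm(0,1)}\!\!|u_p|^2\ge0.
\end{align*}
For $\lambda=2/3$, the subspace $\Vc$ of Lemma~\ref{l:count} has
dimension at least two. It therefore contains a nonzero function of
mean zero, and the claim follows. \oprocend
\end{example}

Thus each such dictionary spans a function that EDMD predicts with
more than $74\%$ relative error. This leads to the following
questions.

\begin{problem}\longthmtitle{Optimal Value of Dictionary
Learning}\label{prob}
\begin{enumerate}
\item Which prescribed observables have floor zero?
\item How large can the floor be?
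\item Which property of $T$ makes the floor of the state positive?
\oprocend
\end{enumerate}
\end{problem}

\section{A Rank Test and a Formula for the Floor}
We answer Problem~\ref{prob}(a)--(b) for any operator satisfying
Assumption~\ref{a:K}, whether or not it is a composition operator.

\begin{theorem}\longthmtitle{Rank Test for a Vanishing
Floor}\label{t:test}
Under Assumption~\ref{a:K}, let $\Fc$ be admissible and put
$\Nc_\lambda=\{f\in\Hc:(\Kc-\lambda)f\in\Fc\}$. Then $\delta(\Fc)=0$
if and only if
\begin{align}\label{eq:test}
\dim\Nc_\lambda\ge\dim\Fc,\quad\forall\lambda\in\Omega.
\end{align}
\end{theorem}
\smallskip

If $F$ is a basis of $\Fc$, then $\dim\Nc_\lambda$ is the nullity of
the pencil $[\,\Kc-\lambda,\ F\,]$ of the Hautus controllability
test. For the next result, define
\begin{align*}
\gamma(\lambda)=\sup\{\epsilon\ge0:\ &\|(\Kc-\lambda)f\|\ge
\epsilon\|\Kc f\|\\&\text{on some cofinite subspace}\}.
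\end{align*}
Note that $\gamma>0$ on $\Omega$.

\begin{theorem}\longthmtitle{Formula for the Largest
Floor}\label{t:formula}
Under Assumption~\ref{a:K},
$\delta_*=\sup_{\lambda\in\Omega_-}\gamma(\lambda)$, where
$\sup\emptyset=0$. In particular, $\delta_*=0$ if and only if
$\Omega_-=\emptyset$.
\end{theorem}
\smallskip

In both proofs we adjoin artificial eigenvectors to $\Kc$, find a
good subspace for the enlarged operator, and then replace those
eigenvectors by elements of $\Hc$. The next result performs the
replacement.

\begin{lemma}\longthmtitle{Replacing Artificial
Eigenvectors}\label{l:replace}
Let $(\lambda_j)$ be bounded, let
$\hat\Kc=\Kc\oplus\diag(\lambda_j)$ act on $\Hc\oplus\ell^2$, and let
$\hat\Sc\subset\Hc\oplus\ell^2$ be finite dimensional. For each $j$,
let $U_j\subset\Hc$ be a set of unit vectors that meets every
cofinite subspace. There are $u_j\in U_j$ such that
$V(f,b)=f+\sum_jb_ju_j$ is isometric on $\hat\Sc+\hat\Kc\hat\Sc$ and,
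for $\hat g=(f,b)\in\hat\Sc$,
\begin{align*}
\|\Kc V\hat g-V\hat\Kc\hat g\|^2
&=\textstyle\sum_j|b_j|^2\|(\Kc-\lambda_j)u_j\|^2,\\
\|\Kc V\hat g\|^2&\ge\textstyle\sum_j|b_j|^2\|\Kc u_j\|^2.
\end{align*}
\end{lemma}
\begin{proof}
Let $\Sc_0$ be the projection of $\hat\Sc$ onto $\Hc$. Choose
$u_j\in U_j$ recursively so that $u_j$ and $\Kc u_j$ are both
orthogonal to $\Sc_0+\Kc\Sc_0+\Span\{u_i,\Kc u_i:i<j\}$. Each step
imposes finitely many continuous linear conditions. All claims now
follow from the Pythagorean theorem.
\end{proof}

\begin{proof}\longthmtitle{Theorem~\ref{t:test}}
For $\lambda\in\Omega$, the operator
$A_\lambda=(I-P_\Fc)(\Kc-\lambda)$ is left Fredholm with kernel
$\Nc_\lambda$. Hence, for some $c_\lambda>0$,
\begin{align}\label{eq:closed-range}
\|A_\lambda f\|\ge c_\lambda\dist(f,\Nc_\lambda),\quad\forall f\in\Hc.
\end{align}
If $\dim\Nc_\lambda<\dim\Fc$, the subspace $\Vc$ of
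Lemma~\ref{l:count} contains a unit vector orthogonal to
$\Nc_\lambda$. This gives $\delta(\Fc)\ge c_\lambda/\|\Kc\|>0$. For
the converse, assume~\eqref{eq:test} and fix $\eta>0$.

\textbf{Step 1: An invariant subspace without negative index.} We
adapt a construction of Apostol~\cite{Apo76}. Let $\Hc'$ be the
closed span of all $\Nc_\lambda$, $\lambda\in\Omega$. It contains
$\Fc$, because $\lambda(\lambda-\Kc)^{-1}f\to f$ as
$|\lambda|\to\infty$. It is invariant, because
$\Kc\Nc_\lambda\subseteq\Nc_\lambda+\Fc$. Let $\Kc'$ be the
restriction of $\Kc$ to $\Hc'$. For $\lambda\in\Omega$, the operator
$\Kc'-\lambda$ is left Fredholm. We claim that its index is
nonnegative.

Fix a connected component of $\Omega$, and choose $\mu$ in it with
$\dim\Nc_\mu$ minimal. The orthogonal sum
$\mathcal Z=A_\mu\Hc'\oplus\Fc$ is a closed subspace of $\Hc'$. For
$\lambda\in\Omega$,
\begin{align}\label{eq:Amu}
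A_\mu f=(\lambda-\mu)(I-P_\Fc)f,\quad\forall f\in\Nc_\lambda.
\end{align}
So $\Nc_\lambda\subseteq\mathcal Z$ whenever $\lambda\ne\mu$.
By~\eqref{eq:closed-range} and~\eqref{eq:Amu},
$\dist(f,\Nc_\mu)\le|\lambda-\mu|\,\|f\|/c_\mu$ on $\Nc_\lambda$. For
$\lambda$ near $\mu$, the orthogonal projection
$\Nc_\lambda\to\Nc_\mu$ is therefore injective, and it is onto by
minimality. The preimage of a fixed $g\in\Nc_\mu$ tends to $g$ as
$\lambda\to\mu$. Thus $\Nc_\mu\subseteq\mathcal Z$, and
$\mathcal Z=\Hc'$. Since $A_\mu|_{\Hc'}$ is a finite-rank
perturbation of $\Kc'-\mu$,
\begin{align*}
\ind(\Kc'-\mu)=\dim\Nc_\mu-\dim\Fc\ge0.
\end{align*}
The index is constant on the component, which proves the claim.

\textbf{Step 2: Small absolute error.} Choose a sequence
$(\lambda_j)$ in $\C\setminus\Omega$ that has every point of this set
as a subsequential limit. The operator
$(\Kc'\oplus\diag(\lambda_j))-\lambda$ is not left Fredholm for
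$\lambda\notin\Omega$, and has nonnegative index for
$\lambda\in\Omega$. Theorem~\ref{t:afv} gives a finite-dimensional
$\hat\Sc\subset\Hc'\oplus\ell^2$ containing $(\Fc+\Kc\Fc)\oplus0$, on
which $\dist(\hat\Kc\hat g,\hat\Sc)\le\eta\|\hat g\|$. Because
$\lambda_j\notin\Omega$, Lemma~\ref{l:replace} applies with
$U_j=\{u:\|u\|=1,\ \|(\Kc-\lambda_j)u\|\le\eta\}$. Then
$\Sc=V\hat\Sc$ satisfies
\begin{align*}
\Fc+\Kc\Fc\subseteq\Sc,\qquad\|(I-P_\Sc)\Kc P_\Sc\|\le2\eta.
\end{align*}

\textbf{Step 3: Small relative error.} If $\|\Kc f\|\ge c\|f\|$ on
$\Hc$, then $\Sc$ is admissible and $\sqrt{\ic(\Sc)}\le2\eta/c$.
Otherwise, $\Kc$ has a bounded right inverse $L$. The map
$P_\Sc\Kc|_\Sc$ agrees on $\Fc$ with the injective map $\Kc|_\Fc$.
The determinant is a nonzero polynomial on the affine space of linear
maps $\Sc\to\Sc$ extending $\Kc|_\Fc$. Hence this space contains an
invertible $B$ within $\eta$ of $P_\Sc\Kc|_\Sc$. The residual
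$R=\Kc|_\Sc-B$ vanishes on $\Fc$ and has norm at most $3\eta$. Put
$\tilde\Sc=(I-LR)\Sc$, which contains $\Fc$. Since $\Kc(I-LR)=B$, the
subspace $\tilde\Sc$ is admissible and $\Kc\tilde\Sc=\Sc$. Each
$g\in\Sc$ has $\dist(g,\tilde\Sc)\le\|LRg\|$, so
$\sqrt{\ic(\tilde\Sc)}\le3\eta\|L\|$. Letting $\eta\to0$ gives
$\delta(\Fc)=0$.
\end{proof}

\begin{proof}\longthmtitle{Theorem~\ref{t:formula}}
\textbf{Lower bound.} Let $\lambda\in\Omega_-$ and
$0<\epsilon<\gamma(\lambda)$. Choose a cofinite subspace $\Hc_0$, of
codimension $q$, on which $\Kc-\lambda$ is injective and
$\|(\Kc-\lambda)f\|\ge\epsilon\|\Kc f\|$. The closed subspace
$(\Kc-\lambda)\Hc_0$ has codimension $q-\ind(\Kc-\lambda)\ge q+1$.
Choose $\Fc_0$ of dimension $q+1$ orthogonal to it. As $\Kc$ has
infinite rank, for each $\eta\in(0,1)$ there is an admissible $\Fc$
with $\|P_\Fc-P_{\Fc_0}\|\le\eta$. For any admissible
$\Sc\supseteq\Fc$, the subspace $\Vc$ of Lemma~\ref{l:count} contains
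a nonzero $f\in\Hc_0$. Then $\Kc f\ne0$ and
\begin{align*}
\sqrt{\ic(\Sc)}\,\|\Kc f\|\ge(1-\eta)\|(\Kc-\lambda)f\|
\ge(1-\eta)\epsilon\|\Kc f\|.
\end{align*}
Hence $\delta_*\ge\gamma(\lambda)$.

\textbf{Upper bound.} The range of $A_\lambda$ is orthogonal to
$\Fc$, so $\dim\Nc_\lambda\ge\dim\Fc$ whenever
$\ind(\Kc-\lambda)\ge0$. If $\Omega_-=\emptyset$,
Theorem~\ref{t:test} therefore gives $\delta_*=0$.

Otherwise, it suffices to show $\delta_*\le\epsilon$ whenever
$\sup_{\Omega_-}\gamma<\epsilon<1$. Since $\gamma(0)=1$, we then have
$0\notin\Omega_-$, so $\Kc$ is onto by Assumption~\ref{a:K}.
Surjectivity is an open condition, and thus
$0\notin\overline{\Omega_-}$. Choose a sequence $(\lambda_j)$ dense
in $\Omega_-$. The operator $\hat\Kc=\Kc\oplus\diag(\lambda_j)$ is
onto, and $\hat\Kc-\lambda$ is never left Fredholm with negative
index. By the previous paragraph, all floors of $\hat\Kc$ vanish.

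Given an admissible $\Fc$ and $\eta>0$, choose
$\hat\Sc\supseteq\Fc\oplus0$ that is admissible for $\hat\Kc$ and has
relative error at most $\eta$. Apply Lemma~\ref{l:replace} with
$U_j=\{u:\|u\|=1,\ \|(\Kc-\lambda_j)u\|\le\epsilon\|\Kc u\|\}$. For
$g=V\hat g$ we obtain $\|\Kc g-V\hat\Kc\hat g\|\le\epsilon\|\Kc g\|$,
and so $\|\hat\Kc\hat g\|\le2\|\Kc g\|$. Thus $\Sc=V\hat\Sc$ is
admissible, contains $\Fc$, and satisfies
$\dist(\Kc g,\Sc)\le(\epsilon+2\eta)\|\Kc g\|$ for all $g\in\Sc$.
\end{proof}

\begin{remark}\longthmtitle{Choice of Added Functions}
The index depends continuously on a basis of an admissible subspace.
The floors are therefore unchanged if the added functions must belong
to a given dense subset of $\Hc$, such as the complex linear
combinations of kernel sections. \oprocend
\end{remark}

\section{Growth-Rate Gaps Decide Whether the Floor Vanishes in
Sobolev Spaces}
We turn to Problem~\ref{prob}(c).

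\begin{assumption}\longthmtitle{Smooth Aperiodic System}\label{a:T}
$\Mc$ is a compact connected smooth Riemannian manifold of dimension
$d\ge1$, possibly with boundary. The map $T:\Mc\to\Int\Mc$ is a
smooth embedding, and its nonperiodic points are dense. \oprocend
\end{assumption}

So either $\Mc$ is closed and $T$ is a diffeomorphism, or $\Mc$ is a
trapping region. We take $\Hc=H^s(\Mc)$ with real $s\ge0$. For closed
$\Mc$, the norm is $\|(1+\Delta)^{s/2}f\|_{L^2}$, where $\Delta\ge0$
is the Laplacian. Otherwise, $H^s(\Mc)$ consists of restrictions from
a closed $d$-manifold containing $\Mc$, with the quotient norm. The
operator $\Kc$ is restriction to $T(\Mc)$ followed by a change of
variables. It is thus bounded and onto, and Assumption~\ref{a:K}
holds.

A \emph{state subspace} $\Xc$ is an admissible span of the components
of a smooth embedding $\Mc\to\R^n$. Admissibility is automatic for
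closed $\Mc$, and for the coordinates of a domain in $\R^d$.

For a unit covector $z=(x,\xi)$ and $k\in\Z$, define
\begin{align*}
\xi_k&=dT^k(x)^{-\top}\xi,\qquad
\hat T^kz=(T^kx,\,\xi_k/|\xi_k|),\\
w_k(z)&=|\xi_k|^s\,|\det dT^k(x)|^{1/2}.
\end{align*}
If $k<0$ and $T^kx$ is undefined, set $w_k(z)=0$. The number $w_k(z)$
is the factor by which the $H^s$ norm of a fast oscillation, located
at $x$ with wave vector $\xi$, changes when it is transported $k$
steps. We have $w_{k+l}(z)=w_k(z)w_l(\hat T^kz)$ whenever $\hat T^kz$
is defined. The points with a full backward orbit form the compact
set $\Ac=\bigcap_{k\ge0}T^k(\Mc)$. Since
$T^{k+1}(\Mc)\subseteq\Int T^k(\Mc)$, every $w_k$ is continuous at
the covectors over $\Ac$. For $k\ge0$ it is continuous everywhere.

\begin{definition}\longthmtitle{Growth Rates and Gaps}
The set of \emph{growth rates} is
\begin{align*}
\Gamma_s=\big\{r>0:\sup_{k\in\Z}r^kw_k(z)<\infty
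\text{ for some }z\big\}.
\end{align*}
The \emph{gap set} $G_s$ consists of the numbers $r\notin\Gamma_s$
that lie between two elements of $\Gamma_s$. \oprocend
\end{definition}

\begin{theorem}\longthmtitle{Gaps Are the Only
Obstruction}\label{t:main}
Let Assumption~\ref{a:T} hold and $\Hc=H^s(\Mc)$, $s\ge0$.
\begin{enumerate}
\item All floors vanish if and only if $G_s=\emptyset$.
\item Let $s>d/2$ and $G_s\ne\emptyset$. If $d=1$ and $\Mc$ has
boundary, assume also that $G_s$ contains a number larger than $1$.
Then $\delta(\Xc)>0$ for every state subspace $\Xc$.
\item If $\Mc$ is closed, then $\delta_*=\sup_{r\in G_s}h(r)$. Here
$h(r)\ge0$ is the largest constant such that
\begin{align}\label{eq:hardy}
\sum_k|a_{k+1}-ra_k|^2w_k^2\ge h(r)^2\sum_k|a_{k+1}|^2w_k^2
\end{align}
at every $z$, for every finitely supported $(a_k)_{k\in\Z}$.
\end{enumerate}
\end{theorem}
\smallskip

\begin{remark}\longthmtitle{The State Decides for All Observables}
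For $d\ge2$ and $s>d/2$ there are only two possibilities. Either
every admissible subspace extends to dictionaries with arbitrarily
small index, or the state already fails to. The second case does not
prevent accurate prediction of one particular observable. It rules
out an arbitrarily small relative error on the whole span. \oprocend
\end{remark}

We prepare the proof with a dynamical lemma and a description of
$\Omega_-$. Once $r>0$ is fixed, we write $W_k=r^kw_k$.

\begin{lemma}\longthmtitle{A Gap Produces an Orbit That Never
Decays}\label{l:orbits}
Under Assumption~\ref{a:T}, let $r\notin\Gamma_s$.
\begin{enumerate}
\item There is $C$ such that $W_k(z)\le C\max\{W_l(z),W_m(z)\}$ for
all $z$ and all $l\le k\le m$.
\item If $r\in G_s$, then $\inf_kW_k(z)>0$ for some $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose the inequality fails with $C=j$ for every $j\ge1$.
Recenter each offending orbit segment at a maximum of $W$. This gives
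$z^j$ and $l_j\le0\le m_j$ such that $W_k(z^j)\le1$ on $[l_j,m_j]$,
with both endpoint values below $1/j$. Nonzero values of $W_k$ are at
least $c^{|k|}$ for a fixed $c\in(0,1)$. Hence $m_j\to\infty$. For
fixed $k<0$ and large $j$, either $l_j\le k$, or $W_{l_j}(z^j)=0$ and
then $W_k(z^j)=0$. So, for each $k\in\Z$, $W_k(z^j)\le1$ for all
large $j$.

Let $z$ be a limit point of $(z^j)$. Then $W_k(z)\le1$ for $k\ge0$.
If $z$ lies over $\Ac$, the same holds for $k<0$. If not, $W_k(z)=0$
for all sufficiently negative $k$. Either way $r\in\Gamma_s$, a
contradiction.

(b) Let $Z_\pm$ be the set of $z$ for which $W_k(z)$ stays bounded as
$k\to\pm\infty$. These sets are disjoint because $r\notin\Gamma_s$.
They are nonempty because $\Gamma_s$ has elements on both sides of
$r$. Suppose $\inf_kW_k(z)=0$ for every $z$. Then every $z$ has
$\liminf W_k(z)=0$ at one of the two ends, and (a) gives
$W_k(z)\le C$ on the corresponding half-line. Thus $Z_+$ and $Z_-$
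partition the unit covectors, and
\begin{align*}
Z_\pm=\{z:W_{\pm k}(z)\le C,\ \forall k\ge0\}.
\end{align*}
The set $Z_+$ is closed. So is $Z_-$, since it contains all covectors
not over $\Ac$ and the $W_k$ are continuous at the remaining ones.
Both sets are invariant under $\xi\mapsto-\xi$. This contradicts the
connectedness of the projectivized cotangent bundle.
\end{proof}

\begin{proposition}\longthmtitle{Fredholm Properties on Sobolev
Spaces}\label{p:fredholm}
Under Assumption~\ref{a:T}, let $\lambda\ne0$ and $r=|\lambda|$.
\begin{enumerate}
\item $\lambda\in\Omega$ if and only if $r\notin\Gamma_s$.
\item The following are equivalent: (i) $\lambda\in\Omega_-$;
(ii) $r\in G_s$; (iii) $r\notin\Gamma_s$ and $\inf_kW_k(z)>0$ for
some $z$.
\item If $\Mc$ is closed, then $\gamma(\lambda)=h(r)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use Lemmas~\ref{l:packets} and~\ref{l:defect} of the appendix and
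their notation.

(a) Suppose $W_k(z)$ is bounded, and put
$a_k=\lambda^ke^{-\eta|k|}$ with $\eta>0$. Then $1\le\|a\|_w<\infty$
and $\|\sigma a-\lambda a\|_w\le r(e^\eta-1)\|a\|_w$. Truncating $a$
far out changes both sides arbitrarily little. Since $\eta$ is
arbitrary, Lemma~\ref{l:packets} shows that $\Kc-\lambda$ is not
bounded below on any cofinite subspace.

Conversely, let $f_j$ be weakly null unit vectors with
$(\Kc-\lambda)f_j\to0$, and let $\nu$ be the defect measure of a
subsequence. Choose $\chi\in C_c^\infty(\Int\Mc)$ equal to $1$ near
$T(\Mc)$. Since $\|\Kc(\chi f_j)\|=\|\Kc f_j\|\to r$, we have
$\nu\ne0$. The defect measure of $\Kc^kf_j$ is $r^{2k}\nu$,
so~\eqref{eq:transport} gives
\begin{align*}
\nu(\hat T^kE)=\int_EW_k^2\,d\nu,\quad k\ge0.
\end{align*}
In particular, $\int W_k^2\,d\nu\le|\nu|$, the total mass. Let
$E_\Ac$ be the invariant set of unit covectors over $\Ac$. Since
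$W_{-k}\circ\hat T^k=1/W_k$, the same identity gives
$\int_{E_\Ac}W_{-k}^2\,d\nu=\nu(E_\Ac)$. Outside $E_\Ac$, $W_{-k}$ is
eventually zero. By Fatou's lemma, some $z$ has a finite
$\liminf W_k(z)$ at both ends. If $r\notin\Gamma_s$,
Lemma~\ref{l:orbits}(a) would make $W_k(z)$ bounded, which is absurd.
Hence $r\in\Gamma_s$.

(b) Lemma~\ref{l:orbits}(b) gives (ii)$\Rightarrow$(iii). Assume
(iii). Then $\lambda\in\Omega$, $z$ lies over $\Ac$, and $1/W_k(z)$
is bounded. For $a_k=\lambda^{-k}e^{-\eta|k|}$ we have
$\|\sigma^{-1}a-\lambda a\|_{1/w}\le r(e^\eta-1)\|a\|_{1/w}<\infty$.
As in (a), Lemma~\ref{l:packets} shows that $\Kc^t-\lambda$ is not
left Fredholm. So $\ind(\Kc-\lambda)=-\infty$, and (i) holds.

Now let $\lambda\in\Omega$ and $r\notin G_s$. Then $\Gamma_s$ misses
$[r,\infty)$ or $(0,r]$. In the first case, $\lambda$ lies in the
unbounded component of $\Omega$. In the second case $\Mc$ is closed,
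since a covector at a boundary point puts all small positive numbers
in $\Gamma_s$. Then $\Kc$ is invertible, and $\lambda$ lies in the
component of $0$. In both cases the index is zero. This proves
(i)$\Rightarrow$(ii).

(c) Lemma~\ref{l:packets}, applied to $(\lambda/r)^ka_k$, gives
$\gamma(\lambda)\le h(r)$. For the reverse inequality, let
$\epsilon>\gamma(\lambda)$. There is an orthonormal sequence with
$\|(\Kc-\lambda)f_j\|\le\epsilon\|\Kc f_j\|$. Pass to a subsequence
as in Lemma~\ref{l:defect}. Let $\mu$ be a finite measure dominating
all $\nu_k$, and put $p_k=(d\nu_k/d\mu)^{1/2}$. The joint defect
measure of $(f_j,\Kc f_j)$ is positive semidefinite, so its
off-diagonal density is at most $p_0p_1$ in modulus. Hence
\begin{align*}
J:=\int(p_1-rp_0)^2d\mu\le\lim_j\|(\Kc-\lambda)f_j\|^2
\le\epsilon^2|\nu_1|.
\end{align*}
The integral $J$ depends only on the pair $(\nu_0,\nu_1)$.
By~\eqref{eq:transport}, the pullback of this pair by $\hat T^k$ is
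$(w_k^2\nu_k,w_k^2\nu_{k+1})$. Thus, for $k\ge0$,
\begin{gather*}
\int w_k^2(p_{k+1}-rp_k)^2d\mu=J,\\
\int w_k^2p_{k+1}^2\,d\mu=|\nu_1|,\qquad
\int w_k^2p_k^2\,d\mu=|\nu_0|.
\end{gather*}
For an integer $L\ge1$, put $c_k=\max\{0,1-|k-L|/L\}$ and
$a_k=c_kp_k(z)$, with $a_k=0$ for $k\le0$. Then
\begin{align*}
a_{k+1}-ra_k=c_{k+1}(p_{k+1}-rp_k)+r(c_{k+1}-c_k)p_k.
\end{align*}
Integrating~\eqref{eq:hardy} against $\mu$ and using Minkowski's
inequality,
\begin{align*}
h(r)\sqrt{|\nu_1|}\le\sqrt J
+r\sqrt{|\nu_0|}\,\|\sigma c-c\|_{\ell^2}/\|c\|_{\ell^2}.
\end{align*}
The last ratio tends to zero as $L\to\infty$, and $|\nu_1|>0$ because
$\Kc$ is invertible. Therefore $h(r)\le\epsilon$.
\end{proof}

\begin{proof}\longthmtitle{Theorem~\ref{t:main}}
Since $\Kc$ is onto, $0\notin\Omega_-$. By
Proposition~\ref{p:fredholm},
$\Omega_-=\{\lambda:|\lambda|\in G_s\}$, and in particular $G_s$ is
open. Parts (a) and (c) now follow from Theorem~\ref{t:formula}. For
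(b), suppose $\delta(\Xc)=0$. Choose $r\in G_s\setminus\{1\}$, with
$r>1$ if possible. We reach a contradiction in each of three cases.

\textbf{Case (i): $r>1$.} We have $H^s\subset C(\Mc)$, and $\Kc$ does
not increase the supremum norm. So $\Kc-\lambda$ is injective for
$|\lambda|=r$. It has closed range and is therefore bounded below,
uniformly on this circle. By injectivity, the test~\eqref{eq:test}
says that $\Xc\subseteq\ran(\Kc-\lambda)$. For $f\in\Xc$, the
solution of $(\lambda-\Kc)u(\lambda)=f$ is thus a continuous
$H^s$-valued function on the circle. In $C(\Mc)$ it equals
$\sum_{k\ge0}\lambda^{-k-1}\Kc^kf$. Consequently,
$\Kc^kf=\frac1{2\pi i}\oint\lambda^ku(\lambda)\,d\lambda$ and
\begin{align}\label{eq:growth}
\|\Kc^kf\|_{H^s}=O(r^k),\quad k\to\infty.
\end{align}
The functions satisfying~\eqref{eq:growth} form a unital algebra.
This follows from $\Kc(fg)=\Kc f\,\Kc g$ and the standard product
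estimate~\cite{Tay91}
\begin{align*}
\|fg\|_{H^s}\le C\big(\|f\|_\infty\|g\|_{H^s}
+\|f\|_{H^s}\|g\|_\infty\big),
\end{align*}
which passes to manifolds with boundary by higher-order reflection.
So~\eqref{eq:growth} holds for all polynomials in the state, and
these are dense in $H^s$. Choose $r'>r$ in $G_s$. For each such
polynomial $f$, the series $\sum_k(r')^{-k-1}\Kc^kf$ converges in
$H^s$, so $f\in\ran(\Kc-r')$. This range is closed. Hence $\Kc-r'$ is
onto, contradicting $r'\in\Omega_-$.

\textbf{Case (ii): $r<1$ and $\Mc$ is closed.} The operator
$\Kc^{-1}-\lambda^{-1}=-\lambda^{-1}(\Kc-\lambda)\Kc^{-1}$ has the
same kernel and range as $\Kc-\lambda$. The argument of Case~(i)
therefore applies to the composition operator $\Kc^{-1}$ on the
circle of radius $1/r$.

\textbf{Case (iii): $r<1$, $\Mc$ has boundary, and $d\ge2$.} For $z$
not over $\Ac$, use Lemma~\ref{l:orbits}(a) with a left endpoint at
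which $W_l(z)=0$. This gives
\begin{align}\label{eq:nodecay}
W_k(z)\ge1/C,\quad\forall k\ge0.
\end{align}
By continuity, \eqref{eq:nodecay} also holds over the topological
boundary $\partial\Ac$. Choose $\xi$ with $|\xi_k|=1/\|dT^k(x)\|$,
and use $|\det dT^k|\le\|dT^k\|^d$. We obtain
$\|dT^k(x)\|^{s-d/2}\le Cr^k$ on $\partial\Ac$. Fix $k$ such that
$\|dT^k\|<1/2$ near $\partial\Ac$. Cover $\partial\Ac$ by finitely
many small balls centered on it. Since
$T(\partial\Ac)=\partial\Ac$, applying $T^k$ gives a cover by the
same number of balls with half the radius. Iterating shows that
$\partial\Ac$ is finite.

A finite set does not disconnect $\Mc$ when $d\ge2$, and
$\Ac\ne\Mc$. So $\Ac=\partial\Ac$, and~\eqref{eq:nodecay} holds for
every $z$. But $\Gamma_s$ contains a number larger than $r$, which
gives a covector with $W_k(z)\to0$ as $k\to\infty$. This is the
required contradiction.
\end{proof}

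\section{Conservative, Structurally Stable, and Dissipative Systems}
We now evaluate the gap criterion for familiar classes of systems.

\begin{corollary}\longthmtitle{Volume-Preserving Systems}
Under Assumption~\ref{a:T}, let $\Mc$ be closed, let $T$ preserve
the Riemannian volume, and let $s>d/2$. A state subspace has positive
floor in $H^s$ if and only if the tangent bundle has a continuous
invariant splitting $E\oplus E'$ into nonzero subbundles with
\begin{align*}
\|dT^k|_E\|\le C\alpha^k,\quad\|dT^{-k}|_{E'}\|\le C\beta^{-k},
\quad\forall k\ge0,
\end{align*}
for some $C$ and $0<\alpha<\beta$. For $d=2$, this happens if and
only if $T$ is Anosov.
\end{corollary}
\begin{proof}
By Theorem~\ref{t:main}, the floor is positive exactly when
$G_s\ne\emptyset$. For $r=\rho^s$ we have $W_k=(\rho^k|\xi_k|)^s$.
Let $r\in G_s$. Then the linear cocycle $\xi\mapsto\rho\xi_1$ has no
nonzero bounded orbit. Every point of $\Mc$ is nonwandering, by
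Poincar\'e recurrence. Over a compact nonwandering base, a cocycle
without nonzero bounded orbits splits continuously into a uniformly
contracted and a uniformly expanded subbundle~\cite{Sel75,Man77}.
Both are nonzero, since $\Gamma_s$ has elements on both sides of $r$.
Their annihilators are the required $E$ and $E'$.

Conversely, given the splitting, take $\rho\in(\alpha,\beta)$. If
$\xi|_E\ne0$, then $W_k\to\infty$ as $k\to\infty$. If
$\xi|_{E'}\ne0$, then $W_k\to\infty$ as $k\to-\infty$. So
condition~(iii) of Proposition~\ref{p:fredholm}(b) holds, and
$\rho^s\in G_s$.

For $d=2$, area preservation bounds the pointwise product
$\|dT^k|_E\|\,\|dT^k|_{E'}\|$ above and below. The ratio of the two
factors is $O((\alpha/\beta)^k)$. Hence $E$ is uniformly contracted
and $E'$ uniformly expanded. An Anosov splitting clearly has the
stated form.
\end{proof}

\begin{corollary}\longthmtitle{Structural Stability Forces a Positive
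Floor}
Let $T$ be a smooth, $C^1$-structurally stable diffeomorphism of a
closed connected manifold. For all sufficiently large $s$, every
state subspace has positive floor in $H^s$.
\end{corollary}
\begin{proof}
By Ma\~n\'e's theorem~\cite{Man88}, $T$ satisfies Axiom~A and strong
transversality. Its periodic points are hyperbolic, hence countable,
so Assumption~\ref{a:T} holds. There is $\theta<1$ such that each
tangent space is spanned by vectors $v$ with
$|dT^kv|=O(\theta^{|k|})$ as $k\to\infty$ or as $k\to-\infty$. Let
$b$ bound $|\det dT|^{\pm1}$, and take $s$ so large that
$b^{1/(2s)}\theta<1$. If $w_k(z)$ were bounded, we would have
$|\xi_k|=O(b^{|k|/(2s)})$. Then $\xi(v)=\xi_k(dT^kv)$ would vanish
for all these $v$, which is impossible. Hence $1\notin\Gamma_s$.

A point of period $q$ with multiplier $\mu$ contributes the rate
$(|\mu|^s|\det dT^q|^{-1/2})^{1/q}$ to $\Gamma_s$. To see this, take
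$\xi$ to be the real part of an eigencovector. Some multiplier has
$|\mu|>1$. Otherwise every basic set would be a periodic sink, and
the unstable manifolds could not cover $\Mc$. Likewise, some
multiplier has $|\mu|<1$. For large $s$ these give rates on both
sides of $1$. So $1\in G_s$, and Theorem~\ref{t:main}(b) applies.
\end{proof}

\begin{example}\longthmtitle{Exact Floor of the Cat Map}
In Example~\ref{ex:cat}, let $\Lambda=(3+\sqrt5)/2$. Then
$\Gamma_1=\{\Lambda^{-1},\Lambda\}$. The two eigencovectors have
$w_k=\kappa^k$ with $\kappa=\Lambda^{\pm1}$.
Testing~\eqref{eq:hardy} with $a_k=\kappa^{-k}$ on long intervals
gives, for $r\in G_1$,
\begin{align*}
h(r)\le\min\{r\Lambda-1,\,1-r/\Lambda\}\le\sqrt5/3.
\end{align*}
The squared norm in Example~\ref{ex:cat} differs from the normalized
standard one by a compact quadratic form, which does not change
$\gamma$. Hence $\delta_*\le\sqrt5/3$. Combined with
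Example~\ref{ex:cat}, this shows that the infimum of $\ic$ over
dictionaries containing $\cos x_i$ and $\sin x_i$, $i=1,2$, is
exactly $5/9$. In $L^2$, by contrast, $\Gamma_0=\{1\}$ and the
infimum is zero. \oprocend
\end{example}

For trapping regions we use the following consequence of the
definitions: for $z$ not over $\Ac$,
\begin{align}\label{eq:exit}
\sup_{k\ge0}r^kw_k(z)<\infty\ \Longrightarrow\ (0,r]\subseteq\Gamma_s.
\end{align}
In the next three examples, $T$ is the time-one map of the flow and
$\Xc$ is spanned by the coordinates.

\begin{example}\longthmtitle{Duffing Oscillator}
Consider $\ddot q+c\dot q-q+q^3=0$ with $c>0$, on a compact connected
smooth domain along whose boundary the vector field points strictly
inward. We claim that all floors vanish in every $H^s$.

Every orbit converges to an equilibrium $x_*$. For a linear system
with convergent coefficients, the Lyapunov exponents exist and are
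those of the limit system~\cite[Ch.~X]{Har}. So the minimum of
$\lim_{k\to\infty}w_k(x,\xi)^{1/k}$ over $\xi$ is $1/b(x_*)$, where
\begin{align*}
b(x_*)=\sprad(dT(x_*))^s\,|\det dT(x_*)|^{-1/2}.
\end{align*}
Each equilibrium in $\Mc$ attracts a point outside $\Ac$. For the
sinks, this holds because $\Ac$ has zero area. For the saddle, a
nonconstant orbit in $\Ac$ converging to it would come from an
equilibrium of higher energy, and there is none. Let $b$ be the
largest $b(x_*)$. By~\eqref{eq:exit},
$(0,b)\subseteq\Gamma_s\subseteq(0,b]$, so $G_s=\emptyset$. Thus the
multiple equilibria, which exclude an exact continuous linear
embedding~\cite{LOS25}, do not exclude arbitrarily consistent
dictionaries. \oprocend
\end{example}

\begin{example}\longthmtitle{Overdamped Bistable System}
For $\dot x=x-x^3$ on $[-2,2]$, we have $w_k=|(T^k)'(x)|^{1/2-s}$.
The derivative equals $e^k$ at $x=0$. Elsewhere it is comparable to
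$e^{-2k}$ as $k\to\infty$. By~\eqref{eq:exit},
$\Gamma_s=(0,e^{1-2s}]\cup\{e^{s-1/2}\}$. Hence $\delta(\Xc)=0$ if
and only if $s\le1/2$. The floor is positive exactly when $H^s$ is a
reproducing kernel space. \oprocend
\end{example}

\begin{example}\longthmtitle{Hopf Normal Form}
Consider $\dot\varrho=\varrho-\varrho^3$, $\dot\vartheta=\omega$ in
polar coordinates on the disk $\varrho\le2$. At the origin,
$w_k=e^{(1-s)k}$. Elsewhere, as $k\to\infty$, $\det dT^k$ is
comparable to $e^{-2k}$ and $|\xi_k|$ is bounded below. It is also
bounded above when $\xi$ is a multiple of $d\vartheta$.
By~\eqref{eq:exit}, $\Gamma_s=(0,e]\cup\{e^{s-1}\}$. Hence
$\delta(\Xc)=0$ if and only if $s\le2$. The planar Mat\'ern kernel of
order $\nu$ has $s=\nu+1$. So the floor is zero for $\nu=1/2$, and
positive for $\nu=3/2$ and $\nu=5/2$. \oprocend
\end{example}

\begin{remark}\longthmtitle{One Auxiliary State Closes All Gaps}
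Let $T$ be any smooth diffeomorphism of a closed connected manifold
$\Mc$. Consider $(x,y)^+=(T(x),y/2)$ on $\Mc\times[-1,1]$. For
$k\ge0$, its weights $w_k$ do not depend on $y$. Any covector can
therefore be moved to $y=1$, where~\eqref{eq:exit} applies. So the
extended system has no gaps, and all its floors vanish in every
$H^s$. The restrictions of its dictionaries to $y=0$ remain subject
to the floor of $T$. Thus the achievable index, although independent
of the basis, changes when a decoupled stable state is added.
\oprocend
\end{remark}

\section{Conclusions}
For Koopman operators that are bounded below or onto, a rank test
decides whether prescribed observables extend to complex dictionaries
with arbitrarily small consistency index. For smooth aperiodic
diffeomorphisms in Sobolev spaces, the only obstruction is a gap in
the growth rates. When $d\ge2$ and $s>d/2$, a gap already obstructs
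the state. We have not bounded the dictionary size needed to approach
the floor, nor shown that real dictionaries suffice. Apart from the
cat map, we have not computed the value of a positive floor of the
state, which is bounded above by $\delta_*$.

\setcounter{section}{0}
\renewcommand{\thesection}{Appendix \Alph{section}}
\section{Basic Microlocal Results}
\renewcommand{\thesection}{\Alph{section}}
Assumption~\ref{a:T} is in force. Given a unit covector $z$ and a
sequence $a$, put $(\sigma a)_k=a_{k+1}$ and
$\|a\|_w^2=\sum_k|a_k|^2w_k(z)^2$. For $z$ over $\Ac$, put
$\|a\|_{1/w}^2=\sum_k|a_k|^2w_k(z)^{-2}$.

\begin{lemma}\longthmtitle{Wave Packets}\label{l:packets}
Let $a$ be finitely supported and $\lambda\in\C$. There is a weakly
null sequence $f_j\in H^s$ such that $\|f_j\|$, $\|\Kc f_j\|$, and
$\|(\Kc-\lambda)f_j\|$ tend to $\|a\|_w$, $\|\sigma a\|_w$, and
$\|\sigma a-\lambda a\|_w$, respectively. If $z$ lies over $\Ac$,
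there is also a weakly null sequence $g_j\in(H^s)^*$ such that
$\|g_j\|\to\|a\|_{1/w}$ and
$\|(\Kc^t-\lambda)g_j\|\to\|\sigma^{-1}a-\lambda a\|_{1/w}$.
\end{lemma}
\begin{proof}
Let $\phi\in C_c^\infty(\Int\Mc)$, and let $\psi$ be smooth and real
with $d\psi\ne0$ on the support of $\phi$. On a closed manifold, the
leading term in the action of a pseudodifferential operator on an
oscillating function~\cite[Ch.~XVIII]{Hor} gives, as
$\tau\to\infty$,
\begin{align}\label{eq:wkb}
\tau^{\mp s}\|\phi e^{i\tau\psi}\|_{H^{\pm s}}\to
\big\||d\psi|^{\pm s}\phi\big\|_{L^2}.
\end{align}
The functions $\tau^{\mp s}\phi e^{i\tau\psi}$ are weakly null by
nonstationary phase. The same statements hold with boundary, for
$H^s(\Mc)$ and its dual. Indeed, the dual norm is the ambient
$H^{-s}$ norm, and the quotient norm is at most the ambient $H^s$
norm. Pairing with $|d\psi|^{2s}\bar\phi e^{-i\tau\psi}$ gives the
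matching asymptotic lower bound.

Recentering the orbit multiplies all weights by one constant. We may
therefore assume that either $x\notin T(\Mc)$, or $z$ lies over $\Ac$
and $a$ is supported in $k\ge1$. Only finitely many weights
$w_0,\dots,w_L$ then matter. They are continuous in $z$, and the
condition $x\notin T(\Mc)$ is open. By a diagonal argument, we may
replace $x$ by a nearby nonperiodic interior point.

Choose $d\psi(x)=\xi$ and $\|\phi\|_{L^2}=1$. Let $\phi$ be supported
in a small ball about $x$ whose images under $T^0,\dots,T^L$ are
disjoint, and which misses $T(\Mc)$ in the first case. Put
$u_k=(\tau^{-s}\phi e^{i\tau\psi})\circ T^{-k}$, extended by zero.
Then $\Kc u_{k+1}=u_k$, and $\Kc u_0=0$ in the first case. For
$f=\sum_{k\ge0}a_ku_k$, formula~\eqref{eq:wkb} applies to $f$,
$\Kc f$, and $(\Kc-\lambda)f$, since the supports are disjoint.
Letting $\tau\to\infty$ and then shrinking the ball gives the three
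limits.

For the dual statement, put $v_0=\tau^s\phi e^{i\tau\psi}$ and
$v_k=(\Kc^t)^kv_0=(v_0/|\det dT^k|)\circ T^{-k}$. In the same limit,
the norm of $v_k$ tends to $1/w_k(z)$. Take $g=\sum_ka_kv_k$.
\end{proof}

\begin{lemma}\longthmtitle{Defect Measures}\label{l:defect}
Let $f_j$ be weakly null in $H^s$. Along a subsequence, there are
finite measures $\nu_{kl}$, $k,l\ge0$, on the unit covectors over
$\Int\Mc$, forming a positive semidefinite matrix, such that
\begin{align*}
\langle Q\Kc^kf_j,\Kc^lf_j\rangle_{L^2}\to\int q\,d\nu_{kl}.
\end{align*}
Here $Q$ is any classical pseudodifferential operator of order $2s$
whose kernel is compactly supported in the interior, and $q$ is its
principal symbol. The defect measures $\nu_k=\nu_{kk}$ of $\Kc^kf_j$
satisfy, for Borel sets $E$,
\begin{align}\label{eq:transport}
\nu_l(\hat T^kE)=\int_Ew_k^2\,d\nu_{k+l}.
\end{align}
\end{lemma}
\begin{proof}
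Existence and positivity are the theorem of G\'erard and
Tartar~\cite{Ger91,Tar90}. We apply it to the functions
$(1+\Delta)^{s/2}\Kc^kf_j$, after a bounded linear extension if $\Mc$
has boundary, and take a diagonal subsequence. By the
change-of-variables rule for principal
symbols~\cite[Ch.~XVIII]{Hor}, the operator $(\Kc^t)^kQ\Kc^k$ is
pseudodifferential of order $2s$. Its principal symbol at $\hat T^kz$
is $q(z)/w_k(z)^2$, which gives~\eqref{eq:transport}.
\end{proof}

\end{document}
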